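# A Bernstein–von Mises theorem in total variation for adaptive sieve priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic shape of the posterior distribution under a sieve prior with a random number of terms. Uniformly over any Sobolev ball of smoothness $\beta>1/2$, the posterior puts all its mass, up to an expected error of order $(\log n)^{-1/2}$, on a single data-dependent dimension. It is within the same total variation distance of a single Gaussian distribution. The true parameter need not belong to any of the models, and no separation or self-similarity condition is imposed. The results hold under general conditions, which we check for density estimation, regression and Gaussian white noise. The order $(\log n)^{-1/2}$ is optimal in density estimation and in white noise. In white noise we also compute an exact constant for the posterior of the dimension, which involves $\zeta(3/2)$.

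## 1 Introduction

Contraction rates of adaptive nonparametric posterior distributions are now available for many models and priors. Much less is known about the shape of these distributions, because the posterior of the hyperparameter is usually located only up to its order of magnitude.

We consider the sieve priors of Zhao (2000) and Shen and Wasserman (2001), in the setting of Arbel, Gayraud and Rousseau (2013). The data $X^n$ have log-likelihood $\ell_n(\theta)$, where $\theta\in\ell^2$ holds the coefficients of a curve $f_\theta=\sum_j\theta_j\psi_j$. Let $\Theta_k=\mathbb R^k$ be the space of sequences vanishing after the $k$th entry. The prior $\Pi$ is

$$
k\sim\pi,\qquad \theta_j\mid k\sim\mathcal N(0,\tau_j^2)\ \text{ independently for } j\le k,\qquad \theta_j=0\ \text{ for } j>k. \tag{1}
$$

The posterior is a mixture over $k$, with weights $w_k=\pi(k\mid X^n)$. Arbel et al. (2013) obtain adaptive contraction rates on the Sobolev balls

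$$
\Theta_\beta(L_0)=\Big\{\theta:\sum_j j^{2\beta}\theta_j^2<L_0\Big\},\qquad \beta>1/2,
$$

and attribute adaptation to the concentration of $w$ near an efficient model size.

The question of this paper is how many models the posterior actually averages over. Rousseau and Szabó (2020, Lemma 2) confine $w$ to those $k$ for which the squared bias plus $k\log n/n$ is within a constant factor of its optimum. The number of such $k$ can grow like a power of $n$. We show that asymptotically only one of them carries any mass, whatever the true parameter in $\Theta_\beta(L_0)$. We deduce that the whole posterior is close in total variation to one Gaussian distribution.

Earlier Gaussian approximations are mainly of three kinds. The first are in total variation, for a deterministic growing dimension (Ghosal, 2000; Bontemps, 2011; Spokoiny, 2023; Katsevich, 2025). The second allow infinite-dimensional or adaptive priors, but use weak topologies (Castillo and Nickl, 2014; Ray, 2017). The third allow a random model and give a mixture of Gaussians. For functionals of a density under sieve priors, see Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). In sparse regression, Castillo, Schmidt-Hieber and van der Vaart (2015) reduce such a mixture to one component when the nonzero coefficients are large enough to identify the true model. Here there need be no true model.

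The mechanism is closer to the one found by Yang and Zhu (2018): among a fixed number of equally wrong models, sampling noise makes the posterior choose one. In our problem the competing models are polynomially many, while the log Bayes factor of two neighbours fluctuates only by about $\sqrt{\log n}$. A union bound is therefore useless. General anti-concentration bounds for Gaussian maxima lose a factor $\sqrt{\log n}$, which cancels the gain.

Two ingredients overcome this. The first is a localisation inequality for random walks that is uniform in the length of the walk and allows very irregular drifts. For identically distributed centred steps, related phenomena were studied by Golosov (1984) and Majumdar, Mounaix and Schehr (2014). The second is an approximation of non-Gaussian log marginal likelihoods by such a walk, with an error that is small relative to the fluctuations on every interval. It reaches the whole range $\beta>1/2$ in density estimation, where the usual bound on the remainder of a quadratic expansion requires $\beta>3/2$. Maillard (2021) gives a Brownian approximation of a similar flavour for cross-validation, assuming monotone Fourier coefficients.

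Section 2 states the general results and applies them to density estimation and regression. Section 3 treats white noise and gives exact asymptotics. The main proofs are in the Appendix.

### Notations

The true parameter is $\theta_0$, its projection on $\Theta_k$ is $\theta_{0k}$, and $\mathbb E_0$ is the expectation under $\theta_0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The projection on the coordinates in a set $I$ is $P_I$, and $P_k=P_{\{1,\dots,k\}}$. The standard Gaussian density is $\varphi$. For a probability vector $p$ and an integer $d\ge1$, let

$$
\Delta(p,d)=\sum_{|k-l|\ge d}p_kp_l .
$$

This is the probability that two independent draws from $p$ differ by at least $d$. It satisfies

$$
1-\max_kp_k\le\Delta(p,1)\le2(1-\max_kp_k). \tag{2}
$$

The letters $c,C$ denote positive constants. **The letter $\delta$ denotes $n^{-\eta}$ for some $\eta>0$, which may decrease from one occurrence to the next.** Thus $\delta$ absorbs constants and powers of $\log n$. An event is *likely* if it has probability at least $1-\delta$. Statements hold for $n$ large, and all constants and thresholds are uniform over $\theta_0\in\Theta_\beta(L_0)$.

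## 2 General case

Fix $\beta>1/2$ and $L_0>0$, and set

$$
J=\lceil n^{1/(2\beta+1)}\rceil,\qquad K=\lceil J\log^2n\rceil,\qquad \rho=\sqrt K\log n .
$$

Then $K^2/n\le\delta$. These numbers are used only in the analysis, and the prior does not depend on them.

### 2.1 Assumptions

**A1. Form of the likelihood.** There is a deterministic upper triangular $K\times K$ matrix $A$, with $\|A\|+\|A^{-1}\|\le C$, such that for $\theta\in\Theta_K$,

$$
\ell_n(\theta)-\ell_n(\theta_{0K})=\langle x-x^0,Z\rangle-U(x),\qquad x=\sqrt nA\theta,\quad x^0=\sqrt nA\theta_{0K}.
$$

Here $Z$ is a random vector and $U$ is a deterministic convex $C^2$ function. All of $A,Z,U$ may depend on $n$ and $\theta_0$.

**A2. Approximation.** We have $|\nabla U(x^0)|\le\sqrt K$, and the event $\ell_n(\theta_0)-\ell_n(\theta_{0K})\le J$ is likely.

**A3. Gaussian coupling.** On a possibly enlarged probability space there is $\xi\sim\mathcal N(0,\mathrm{Id}_K)$ such that $|Z-\xi|\le\delta$ is likely.

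**A4. Curvature.** There is a seminorm $N$ on $\mathbb R^K$ with $K\,\mathbb EN(\xi)^2\le\delta$ such that, for all $x,x'$ in the ball $B(x^0,5\rho)$ and all $y\in\mathbb R^K$,

$$
\|\nabla^2U(x)-\mathrm{Id}\|\le\delta,\qquad |(\nabla^2U(x)-\nabla^2U(x'))y|\le|x-x'|\,N(y).
$$

**A5. Prior.** In (1), $\tau_j=\tau_0j^{-q}$ with $\tau_0>0$ and $0\le q\le1$. For all $k\ge1$,

$$
ce^{-Ck\log k}\le\pi(k)\le Ce^{-ck},\qquad \pi(k+1)\le C\pi(k).
$$

**Remark 1.**

- Condition A1 describes an exponential family, with $Z$ its standardised sufficient statistic. Since $A$ is triangular, $\theta\in\Theta_k$ if and only if $x\in\mathbb R^k$.
- Condition A4 measures the third derivative along a Gaussian direction rather than the worst one. This is what permits dimensions almost as large as $\sqrt n$.
- Condition A5 covers Poisson and geometric laws restricted to $k\ge1$. It includes the Poisson–Gaussian prior of Arbel et al. (2013, Section 2.3), for which $1/2<q\le1$.

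### 2.2 Results

#### 2.2.1 Concentration on one model

Let $\hat k$ be a maximiser of $w_k$.

**Theorem 1.** *Under A1–A5 there are $C,\eta>0$ such that, for $n$ large and all $d\ge1$,*

$$
\sup_{\theta_0\in\Theta_\beta(L_0)}\mathbb E_0\Delta(w,d)\le\frac C{\sqrt{d\log n}}+n^{-\eta}.
$$

*In particular, $\mathbb E_0(1-w_{\hat k})\le C/\sqrt{\log n}$ uniformly over $\Theta_\beta(L_0)$.*

The proof is in Appendix A.2.

#### 2.2.2 Gaussian approximation

Let $\hat\theta^{k}$ maximise $\ell_n(\theta)-\sum_j\theta_j^2/(2\tau_j^2)$ over $\Theta_k$, and let $\hat I_k$ be minus the Hessian of this function at $\hat\theta^k$. The Laplace approximation in model $k$ is $\mathcal L_k=\mathcal N(\hat\theta^k,\hat I_k^{-1})$, viewed as a measure on $\ell^2$. If it is not defined, take any Gaussian measure in its place.

**Theorem 2.** *Under A1–A5 it is likely that*

$$
1-w_{\hat k}\le\|\Pi(\cdot\mid X^n)-\mathcal L_{\hat k}\|_{TV}\le1-w_{\hat k}+\delta .
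$$

*The left inequality holds for every Gaussian measure on $\ell^2$ in place of $\mathcal L_{\hat k}$, with no exceptional event. Moreover,*

$$
\sup_{\theta_0\in\Theta_\beta(L_0)}\mathbb E_0\|\Pi(\cdot\mid X^n)-\mathcal L_{\hat k}\|_{TV}\le\frac C{\sqrt{\log n}}.
$$

The proof is in Appendix A.2. Arbel et al. (2013, Remark 3) note that their results do not cover maximum a posteriori estimators. For the estimator $\hat\theta=\hat\theta^{\hat k}$, which maximises first over $k$ and then over $\theta$, Theorem 2 gives the following.

**Corollary 1.** *Under A1–A5, let $B_n$ be measurable convex sets with $\Pi(B_n\mid X^n)\to1$ in probability. Then $\hat\theta\in B_n$ with probability tending to one. Hence $\hat\theta$ attains every posterior contraction rate in every seminorm.*

*Proof.* With probability tending to one, $\mathcal L_{\hat k}(B_n)>1/2$. Then $B_n$ meets its reflection through $\hat\theta$, and so contains $\hat\theta$ by convexity. ∎

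**Remark 2.** Total variation does not increase under measurable maps. The posteriors of all linear functionals, including the point values $f_\theta(t)$, are therefore simultaneously close to Gaussian. This concerns shape and does not imply frequentist coverage. The pointwise bias exhibited by Arbel et al. (2013) remains.

### 2.3 Examples

In both examples we use $n|\theta_0-\theta_{0K}|^2\le L_0nK^{-2\beta}=o(J)$. The second part of A2 follows from Chebyshev's inequality whenever $\ell_n(\theta_0)-\ell_n(\theta_{0K})$ has mean and variance $O(nK^{-2\beta})$. We do not treat the autoregressive example of Arbel et al. (2013).

#### 2.3.1 Density

Let $X_1,\dots,X_n$ be i.i.d. on $[0,1]$ with density $p_\theta=\exp(f_\theta-\kappa(\theta))$. Here $(\psi_j)$ is the trigonometric basis without the constant function, and $\kappa(\theta)=\log\int e^{f_\theta}$.

Since $\beta>1/2$, we have $c\le p_{\theta_0}\le C$. The covariance matrix $\Sigma$ of $\psi(X_1)=(\psi_j(X_1))_{j\le K}$ thus has its eigenvalues in $[c,C]$. Write $\Sigma=A^\top A$ with $A$ upper triangular. Then A1 holds with

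$$
Z=n^{-1/2}\sum_{i=1}^nA^{-\top}\big(\psi(X_i)-\mathbb E_0\psi(X_1)\big),\qquad U(x)=n\big(\kappa(\theta)-\mathbb E_0f_\theta(X_1)\big)+\text{const}.
$$

Put $h_y=f_{A^{-1}y}$, so that $\operatorname{Var}_{\theta_0}(h_y)=|y|^2$. Differentiation gives

$$
\langle\nabla U(x),y\rangle=\sqrt n\int h_y(p_\theta-p_{\theta_0}),\qquad y^\top\nabla^2U(x)y=\operatorname{Var}_\theta(h_y).
$$

The log densities are uniformly bounded, so $|\nabla U(x^0)|^2$ is $O(nK^{-2\beta})$. So are the mean and variance of $\ell_n(\theta_0)-\ell_n(\theta_{0K})$. This proves A2.

For A3 we use Theorem 1.1 of Zhai (2018). It states that the normalised sum of $n$ centred i.i.d. vectors in $\mathbb R^K$, each of norm at most $B$, is within quadratic Wasserstein distance $5\sqrt KB(1+\log n)/\sqrt n$ of the Gaussian law with the same covariance. Here $B\le C\sqrt K$, so the distance is at most $\delta$. Markov's inequality gives A3.

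On $B(x^0,5\rho)$ we have

$$
\|f_\theta-f_{\theta_0}\|_\infty\le C\rho\sqrt{K/n}+CK^{1/2-\beta}\le\delta .
$$

Hence $\|p_\theta/p_{\theta_0}-1\|_\infty\le\delta$, which gives the first inequality of A4. The third derivative of $U$ in directions $y,y',y''$ is $n^{-1/2}$ times the joint third central moment of $h_y,h_{y'},h_{y''}$ under $p_\theta$. It is therefore at most $Cn^{-1/2}\|h_y\|_\infty|y'||y''|$, and we take

$$
N(y)=Cn^{-1/2}\|h_y\|_\infty .
$$

The trigonometric polynomial $h_\xi$ is Gaussian, with pointwise variance at most $CK$. By Bernstein's inequality, its supremum norm is at most twice its largest absolute value on a grid of $CK$ points. Thus $K\,\mathbb EN(\xi)^2\le CK^2\log K/n\le\delta$.

Theorems 1 and 2 therefore hold in density estimation for every $\beta>1/2$. Their rate cannot be improved.

**Proposition 1.** *In the density model, under A5,*

$$
\sup_{\theta_0\in\Theta_\beta(L_0)}\mathbb E_0(1-w_{\hat k})\ge\frac c{\sqrt{\log n}}.
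$$

The proof is in Appendix A.3.

#### 2.3.2 Regression

Let $X_i=f_{\theta_0}(i/n)+e_i$, with independent standard Gaussian errors and the full trigonometric basis. The first $K$ basis functions are orthonormal for the empirical norm $\|\cdot\|_n$. Hence A1, A3 and A4 hold with $A=\mathrm{Id}$, $Z=\xi$, $N=0$ and

$$
U(x)=\tfrac12|x-x^0|^2-\langle x-x^0,b\rangle,\qquad |b|^2\le n\|f_{\theta_0}-f_{\theta_{0K}}\|_n^2 .
$$

The complex Fourier coefficients $z_m$ of $f_{\theta_0}-f_{\theta_{0K}}$ vanish for $|m|<K/3$. In each residue class modulo $n$, the sum of $|m|^{-2\beta}$ over $|m|\ge K/3$ is at most $CK^{-2\beta}$. The Cauchy–Schwarz inequality gives

$$
\|f_{\theta_0}-f_{\theta_{0K}}\|_n^2=\sum_{r=0}^{n-1}\Big|\sum_{m\equiv r}z_m\Big|^2\le CK^{-2\beta},
$$

and A2 follows.

## 3 Application to the white noise model

Consider the observations $X_j=\theta_{0j}+n^{-1/2}\xi_j$, $j\ge1$, with $\xi_j$ independent standard Gaussian.

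### 3.1 Uniform approximation

Conditions A1–A4 hold with $A=\mathrm{Id}$, $Z=\xi$, $U(x)=|x-x^0|^2/2$ and $N=0$. Put $c_j=n\tau_j^2/(1+n\tau_j^2)$. Theorem 2 then approximates the posterior by $\bigotimes_{j\le\hat k}\mathcal N(c_jX_j,c_j/n)$, uniformly over $\Theta_\beta(L_0)$.

### 3.2 Exact asymptotics

The proof of Proposition 1 uses parameters that depend on $n$. The next result shows that the bound of Theorem 1 is also attained at fixed, very regular parameters.

**Proposition 2.** *Assume A5 with $\pi$ Poisson. Let $\theta_{0j}=\theta_{01}j^{-\gamma}$, where $\theta_{01}>0$ and $\gamma>1$. Then for every $d\ge1$,*

$$
\Big(1+\frac{1-q}\gamma\Big)^{1/2}\sqrt{\log n}\ \ \mathbb E_0\Delta(w,d)\longrightarrow\sqrt{\frac2\pi}\sum_{i\ge d}i^{-3/2}.
$$

The proof is in Appendix A.4. Both factors $d^{-1/2}$ and $(\log n)^{-1/2}$ in Theorem 1 are thus sharp.

**Remark 3.** For $d=1$ the limit is $\sqrt{2/\pi}\,\zeta(3/2)\approx2.08$. The convergence to a single model is therefore slow, and Theorem 1 does not justify discarding model averaging at moderate sample sizes.

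## A Appendix

### A.1 Four technical lemmas

The first lemma is purely probabilistic, and its constants are absolute.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian variables. Let $\mu_j,a_j$ be real numbers with $a_j\le\mu_j^2-\Lambda$, where $\Lambda\ge8$. For $0\le k\le m$ put*

$$
D_j=a_j+\mu_j\xi_j+\tfrac12\xi_j^2,\qquad S_k=\sum_{j\le k}D_j,\qquad T_k=\sum_{j\le k}(1+\mu_j^2),\qquad p_k\propto e^{S_k}.
$$

*(i) For all $d\ge1$, $\mathbb E\Delta(p,d)\le C(d\Lambda)^{-1/2}$.*

*(ii) Suppose that $T_m\le n$, $n\ge2$ and $0<\epsilon\le1$. Let $p'_k\propto e^{M_k}$, where the random variables $M_k$ satisfy, on an event $\Omega$,*

$$
|(M_l-M_k)-(S_l-S_k)|\le\epsilon|T_l-T_k|^{1/2}\quad\text{for all }k,l.
$$

*Then $\mathbb E[\Delta(p',d)\mathbb 1_\Omega]\le C\{(d\Lambda)^{-1/2}+\epsilon\log^2n+n^{-1}\}$.*

*Proof.* For $|s|\le1$,

$$
|\mathbb Ee^{isD_j}|=(1+s^2)^{-1/4}\exp\Big(-\frac{\mu_j^2s^2}{2(1+s^2)}\Big)\le e^{-s^2(1+\mu_j^2)/8}.
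$$

Esseen's concentration inequality therefore gives, for $u<v$,

$$
\sup_x\mathbb P(x\le S_v-S_u\le x+1)\le C\int_{-1}^1|\mathbb Ee^{is(S_v-S_u)}|\,ds\le\frac C{\sqrt{T_v-T_u}}. \tag{3}
$$

For $H>0$ and an integer $i$, define

$$
u=\max\{j:T_j\le iH\},\quad v=\min\{j:T_j\ge(i+1)H\},\quad W=\{j:(i-1)H<T_j<(i+4)H\},
$$

keeping only those $i$ for which $u$ and $v$ exist. The window $W$ contains all indices strictly between $u$ and $v$. For a given $H$, each index lies in at most five windows. If $2H\le T_l-T_k<4H$, the choice $i=\lceil T_k/H\rceil$ gives $k,l\in W$ and $k\le u<v\le l$. Let $\mathcal F$ be generated by the $D_j$ with $j\notin(u,v]$.

(i) The conditional masses $\alpha=p(W\mid j\le u)$ and $\alpha'=p(W\mid j\ge v)$ are $\mathcal F$-measurable, and $\alpha\alpha'\le\min(\alpha,\alpha')\le p(W)$. Let $Y=\log\{p(j\ge v)/p(j\le u)\}$. Then $p(j\le u)\,p(j\ge v)\le e^{-|Y|}$, and $Y-(S_v-S_u)$ is $\mathcal F$-measurable. By (3),

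$$
\mathbb E\sum_{\substack{k,l\in W\\k\le u,\ l\ge v}}p_kp_l\le\mathbb E\big[\alpha\alpha'\,\mathbb E(e^{-|Y|}\mid\mathcal F)\big]\le\frac C{\sqrt H}\,\mathbb Ep(W).
$$

Summing over $i$ gives $C/\sqrt H$, however many windows there are. Summing next over $H=2^{s-1}d\Lambda/3$, $s\ge0$, shows that the pairs with $T_l-T_k\ge d\Lambda/3$ contribute at most $C(d\Lambda)^{-1/2}$.

Now let $l-k\ge d$ and $T_l-T_k<d\Lambda/3$. We have $p_l\le\min(1,e^{S_l-S_k})\le e^{(S_l-S_k)/2}$. The last expression increases in the independent variables $D_{k+1},\dots,D_l$, while $p_k$ decreases in them. Also,

$$
\mathbb Ee^{D_j/2}=\sqrt2\,e^{a_j/2+\mu_j^2/4}\le\sqrt2\,e^{3\mu_j^2/4-\Lambda/2}. \tag{4}
$$

Harris's correlation inequality, applied conditionally on the other steps, yields

$$
\mathbb Ep_kp_l\le(\mathbb Ep_k)\,e^{d\Lambda/4}(\sqrt2e^{-\Lambda/2})^{l-k}.
$$

The sum over these pairs is at most $2(\sqrt2e^{-\Lambda/4})^d\le2e^{-d\Lambda/8}$. This proves (i).

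(ii) Let $k^\circ$ be the almost surely unique maximiser of $S$. Call $l$ *far* if $|T_l-T_{k^\circ}|\ge\epsilon^{-2}$. Put $\epsilon'=\epsilon(1+2\log n)$, and let $F$ be the event that some far $l$ satisfies

$$
S_{k^\circ}-S_l\le\epsilon'|T_l-T_{k^\circ}|^{1/2}.
$$

Suppose this holds with $l>k^\circ$, the other case being symmetric. It still holds if $l$ is replaced by the maximiser of $S$ on $[l,m]$. Take the window attached to the pair $(k^\circ,l)$, with $H=2^{s-1}\epsilon^{-2}$ for the appropriate $s\ge0$. The maximisers of $S$ on $[0,u]$ and on $[v,m]$ both lie in $W$, and the two maxima differ by at most $2\epsilon'\sqrt H$.

For a fixed window, the event that both maximisers lie in $W$ belongs to $\mathcal F$ and implies $k^\circ\in W$. Given $\mathcal F$, (3) bounds the probability that the two maxima are this close by $C(1+\epsilon'\sqrt H)/\sqrt H\le C\epsilon'$. Summing over the windows and the $O(\log n)$ values of $s$ gives $\mathbb P(F)\le C\epsilon\log^2n$.

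On $\Omega\setminus F$, each far index has mass at most $n^{-2}$ under both $p$ and $p'$, and there are at most $n$ of them. At the other indices, $M_k-S_k$ is within $1$ of its value at $k^\circ$, so $p_k'\le2e^2p_k$. Hence $\Delta(p',d)\le4e^4\Delta(p,d)+2/n$ on $\Omega\setminus F$, and (i) completes the proof. ∎

From now on A1–A5 are in force. Let $U_\tau(x)=\sum_{j\le K}\theta_j^2/(2\tau_j^2)$, where $x=\sqrt nA\theta$. This quadratic form satisfies

$$
\|\nabla^2U_\tau\|\le CK^2/n\le\delta,\qquad|\nabla U_\tau(x^0)|\le CK^{3/2}/\sqrt n\le\sqrt K .
$$

We modify $U+U_\tau$ away from $x^0$. Write it as its affine Taylor polynomial at $x^0$, plus $|x-x^0|^2/2$, plus a remainder. On $B(x^0,5\rho)$, the remainder, its gradient and its Hessian are bounded by $\delta\rho^2$, $\delta\rho$ and $\delta$. Multiply the remainder by $\chi(|x-x^0|/\rho)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. The resulting function $V$ satisfies

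$$
V=U+U_\tau\ \text{ on }B(x^0,4\rho),\qquad\|\nabla^2V-\mathrm{Id}\|\le\delta\ \text{ on }\mathbb R^K,\qquad|\nabla V(x^0)|\le2\sqrt K. \tag{5}
$$

Let $k_0$ be the least $k\ge1$ for which $\mathbb R^k$ meets $B=B(x^0,\rho)$. Let $Q$ be the law of $(k,x)$, with $k_0\le k\le K$ and $x\in\mathbb R^k$, whose density is proportional to

$$
\omega_k\exp\{\langle x-x^0,Z\rangle-V(x)\},\qquad\omega_k=\pi(k)\prod_{j\le k}\frac{\varphi(0)}{\sqrt n\,\tau_j|A_{jj}|}. \tag{6}
$$

Each factor of the product is at most $CK/\sqrt n\le\delta$. In particular $\omega_k/\omega_{k-1}\le\delta$.

**Lemma 2.** *It is likely that the joint posterior of $(k,\theta)$, in the coordinates $x$, is within $\delta$ of $Q$ in total variation.*

*Proof.* Work on the likely event $|Z|\le2\sqrt K$. On $B$, expression (6) equals the prior density times $e^{\ell_n(\theta)-\ell_n(\theta_{0K})}$. It is thus enough to show that both laws give mass at least $1-\delta$ to $\{k\le K,\ x\in B\}$.

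The set $\{\theta\in\Theta_J:|\theta-\theta_{0J}|\le n^{-1/2}\}$ has volume at least $(nJ)^{-J/2}$, and $\sum_j\theta_j^2/\tau_j^2\le CJ$ on it. Its prior mass is therefore at least $e^{-CJ\log n}$. On this set $|x-x^0|\le C\sqrt J$, so $\ell_n(\theta)-\ell_n(\theta_{0K})\ge-C\sqrt{JK}$. Both normalising constants are therefore at least $e^{-CJ\log n}$.

By Markov's inequality, A2 and A5, it is likely that

$$
\int_{k>K}e^{\ell_n(\theta)-\ell_n(\theta_{0K})}\,d\Pi\le Cne^{J-cK}.
$$

By (5), the exponent in (6) is at most $-|x-x^0|^2/4$ outside $B$. The total integral of (6) outside $B$ is thus at most $e^{-\rho^2/8}\sum_k\omega_kC^k\le e^{-\rho^2/8}$.

Finally, the concave function $\langle x-x^0,Z\rangle-U(x)$ vanishes at $x^0$ and is at most $-\rho^2/4$ on the boundary of $B$. It is therefore at most $-\rho^2/4$ outside $B$. All three contributions are at most $\delta e^{-CJ\log n}$. ∎

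For $k_0\le k\le K$, let $x^k$ minimise $V$ over $\mathbb R^k$. Comparing with a point of $\mathbb R^k\cap B$ and using (5) gives $|x^k-x^0|\le2\rho$. Let $H_k$ be the upper left $k\times k$ block of $\nabla^2V(x^k)$, and let $G_k$ be $H_k^{-1}$ padded with zeros to size $K\times K$. All these objects are deterministic. Then $Q(k)\propto e^{M_k}$, where

$$
M_k=\log\omega_k-V(x^k)+\langle x^k,Z\rangle+\Phi_k(Z),\qquad\Phi_k(z)=\log\int_{\mathbb R^k}e^{\langle y,z\rangle-V(x^k+y)+V(x^k)}dy. \tag{7}
$$

Put $\nu^2=\mathbb EN(\xi)^2$, so that $\rho\nu\le\delta$. Jensen's inequality gives $N(y)\le\nu|y|$. It also gives $\mathbb EN(g)^2\le4\nu^2$ for every centred Gaussian vector $g$ with covariance at most $4\,\mathrm{Id}$.

Since $U_\tau$ is quadratic, the second inequality of A4 holds for $V$ on $B(x^0,4\rho)$. Taking $y=\xi$, squaring and averaging gives, on this ball,

$$
\|\nabla^2V(x)-\nabla^2V(x')\|_F\le\nu|x-x'|. \tag{8}
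$$

**Lemma 3.** *There are deterministic numbers $b_k$ such that it is likely that, for all $k_0\le k\le K$,*

$$
|\Phi_k(Z)-\tfrac12Z^\top G_kZ-b_k|\le\delta,\qquad|\nabla\Phi_k(Z)-G_kZ|\le\delta,\qquad\|Q(\cdot\mid k)-\mathcal L_k\|_{TV}\le\delta,
$$

*where $\mathcal L_k$ is written in the coordinates $x$.*

*Proof.* Consider the convex set

$$
\mathcal G_k=\{z\in\mathbb R^K:|z|\le2\sqrt K,\ N(G_kz)\le\nu\log n\}.
$$

The function $z\mapsto N(G_kz)$ is $2\nu$-Lipschitz. By Gaussian concentration, a union bound and A3, it is likely that both $\xi$ and $Z$ belong to every $\mathcal G_k$.

Fix $z\in\mathcal G_k$. Let $Q_z$ be the law on $\mathbb R^k$ with density proportional to the integrand in (7), and let $\Gamma_z=\mathcal N(G_kz,G_k)$. Since $P_k\nabla V(x^k)=0$, the gradient of $\log(d\Gamma_z/dQ_z)$ is

$$
r(y)=P_k\int_0^1\{\nabla^2V(x^k+sy)-\nabla^2V(x^k)\}y\,ds .
$$

We have $|r(y)|\le|y|N(y)$ if $|y|\le2\rho$, and $|r(y)|\le|y|$ for all $y$. Therefore

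$$
\int|r|^2d\Gamma_z\le C\rho^2\nu^2\log^2n+\int_{|y|>2\rho}|y|^2d\Gamma_z\le\delta .
$$

The potential of $Q_z$ has Hessian at least $\mathrm{Id}/2$. For such a law, the logarithmic Sobolev and Talagrand inequalities (Bakry, Gentil and Ledoux, 2014) give

$$
\tfrac14\mathcal W_2^2(\Gamma_z,Q_z)\le\mathrm{KL}(\Gamma_z,Q_z)\le\int|r|^2d\Gamma_z .
$$

This route to Laplace approximations is also used by Kasprzak, Giordano and Broderick (2025). The mean of $Q_z$ is $\nabla\Phi_k(z)$, so $|\nabla\Phi_k(z)-G_kz|\le\delta$. Pinsker's inequality gives $\|Q_z-\Gamma_z\|_{TV}\le\delta$.

It follows that $\Phi_k(z)-z^\top G_kz/2$ is $\delta$-Lipschitz on $\mathcal G_k$. Extend it to $\mathbb R^K$ with the same constant, and let $b_k$ be the expectation of the extension at $\xi$. Gaussian concentration, a union bound and A3 prove the first assertion.

At $x^k+G_kZ$, the gradient on $\mathbb R^k$ of $V(x)-\langle x,Z\rangle$ is $r(G_kZ)$, which has norm at most $\delta$. By strong convexity, the minimiser lies within $\delta$ of this point, hence in $B(x^0,3\rho)$. By (5) and convexity it equals $\sqrt nA\hat\theta^k$. By (8), the Hessian there differs from $H_k$ by at most $\delta$ in Frobenius norm. The Kullback–Leibler divergence between $\mathcal L_k$ and $\mathcal N(x^k+G_kZ,G_k)$ is thus at most $\delta$, which proves the last assertion. ∎

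For $k_0<j\le K$, let $\mu_j$ be the $j$th coordinate of $x^j$, and set $\mu_j=0$ for $j\le k_0$.

**Lemma 4.** *There are deterministic numbers $a_j\le\mu_j^2-c\log n$ such that it is likely that, for all $k_0\le k<l\le K$,*

$$
\Big|M_l-M_k-\sum_{j=k+1}^l\big(a_j+\mu_j\xi_j+\tfrac12\xi_j^2\big)\Big|\le\delta\Big(\sum_{j=k+1}^l(1+\mu_j^2)\Big)^{1/2}. \tag{9}
$$

*Moreover $|\mu|\le8\rho$.*

*Proof.* Write $I=(k,l]$.

*The linear term.* We first show that

$$
|x^l-x^k-P_I\mu|\le\delta|P_I\mu|. \tag{10}
$$

Fix $\epsilon=n^{-\eta}$ bounding $\|\nabla^2V-\mathrm{Id}\|$. Since $P_k\nabla V(x^l)=P_k\nabla V(x^k)=0$, we have $|P_k(x^l-x^k)|\le\epsilon|x^l-x^k|$. Hence

$$
|P_k(x^l-x^k)|\le2\epsilon|P_Ix^l|. \tag{11}
$$

Put $e(k,l)=P_I(x^l-\mu)$, which vanishes when $l=k+1$. For $k<m<l$,

$$
e(k,l)=e(k,m)+e(m,l)+P_{(k,m]}(x^l-x^m),
$$

and the first two terms are orthogonal.

Suppose that $|e(k,l)|\le\epsilon_s|P_I\mu|$ for all intervals of length at most $2^s$. Split an interval of length at most $2^{s+1}$ in the middle, and apply (11) to its right half. This gives the same bound with $\epsilon_{s+1}=\epsilon_s+2\epsilon(1+\epsilon_s)$. As $\epsilon_0=0$, we get $\epsilon_s=(1+2\epsilon)^s-1\le\delta$ for $s\le\lceil\log_2K\rceil$. Together with (11), this proves (10).

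In particular $|\mu|\le2|x^K-x^{k_0}|\le8\rho$. By (10), A3 and a Gaussian union bound, it is likely that for all $k<l$,

$$
|\langle x^l-x^k,Z\rangle-\langle P_I\mu,\xi\rangle|\le\delta|P_I\mu|. \tag{12}
$$

*The quadratic term.* Let $G'$ be the padded inverse of the upper left $k\times k$ block of $H_l$. By block inversion, $G_l-G'$ has rank $l-k$. So $G_l-G'-P_I$ has rank at most $2(l-k)$, and its operator norm is at most $\delta$ by (5). By (8), $\|G'-G_k\|_F\le C\nu\rho\le\delta$. Therefore

$$
\|G_l-G_k-P_I\|_F\le\delta\sqrt{l-k}.
$$

For any fixed symmetric matrix $F$, the inequalities $|\xi^\top F\xi-\operatorname{tr}F|\le\|F\|_F\log^2n$ and $|F\xi|\le\|F\|_F\log n$ hold outside an event of probability $Ce^{-c\log^2n}$. Apply the first to $G_l-G_k-P_I$. Apply the second to $G_l-G_k$, together with A3, to replace $\xi$ by $Z$. It is then likely that for all $k<l$,

$$
\big|Z^\top(G_l-G_k)Z-|P_I\xi|^2-\operatorname{tr}(G_l-G_k-P_I)\big|\le\delta\sqrt{l-k}. \tag{13}
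$$

Equations (7), (12), (13) and Lemma 3 give (9) with $a_j=\alpha_j-\alpha_{j-1}$, where

$$
\alpha_k=\log\omega_k-V(x^k)+b_k+\tfrac12(\operatorname{tr}G_k-k).
$$

*The bound on $a_j$.* Let $f$ be the marginal density of the last coordinate under $Q(\cdot\mid j)$. From (6) we obtain the Savage–Dickey identity

$$
e^{M_j-M_{j-1}}=\frac{\omega_j}{\omega_{j-1}f(0)}.
$$

The bounds (5) pass to marginals, so that $1-\delta\le(-\log f)''\le1+\delta$. The upper bound follows by differentiation, and the lower bound is due to Brascamp and Lieb (1976). Thus $\max f\ge c$, and the mode of $f$ is within $C$ of its mean. By Lemma 3 this mean is within $\delta$ of $\mu_j+(G_jZ)_j$. Consequently it is likely that

$$
M_j-M_{j-1}\le-c\log n+\tfrac{1+\delta}2\big(|\mu_j|+|(G_jZ)_j|+C\big)^2 .
$$

For each $j$, with positive probability this holds together with (9), $|\xi_j|\le3$ and $|(G_jZ)_j|\le3$. Since $a_j$ is deterministic, it follows that

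$$
a_j\le-c\log n+\tfrac{1+\delta}2(|\mu_j|+C)^2+4|\mu_j|+1 .
$$

After decreasing $c$, the right side is at most $\mu_j^2-c\log n$. ∎

### A.2 Theorems 1 and 2

*Proof of Theorem 1.* By Lemma 4, we may apply Lemma 1(ii) to the weights $Q(k)$, with $\Lambda=c\log n$ and $\epsilon=\delta$. Its condition on $T_m$ holds because $K+64\rho^2\le n$. Hence $\mathbb E_0\Delta(Q,d)\le C(d\log n)^{-1/2}+\delta$. Lemma 2 transfers this bound to $w$. The last claim follows from (2). ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, it is likely that the posterior is within $\delta$ of $\sum_kQ(k)\mathcal L_k$. The distance from this mixture to $\mathcal L_{\hat k}$ is at most $1-Q(\hat k)\le1-w_{\hat k}+\delta$. Theorem 1 then gives the bound in expectation.

A Gaussian measure gives each subspace $\Theta_k$ mass $0$ or $1$. It therefore charges at most one of the sets $\Theta_k\setminus\Theta_{k-1}$, where $\Theta_0=\{0\}$. These sets have posterior masses $w_k$, which gives the lower bound. ∎

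### A.3 Proposition 1

*Proof.* Take $\theta_0=(0,\sqrt{\log n/n},0,\dots)$, which lies in $\Theta_\beta(L_0)$ for $n$ large. Then $k_0=1$, $\nabla U(x^0)=0$ and $|\nabla V(x^0)|\le\delta$. So $|x^k-x^0|\le\delta$ for $k\ge2$, and (10) gives $\sum_{j\ge3}\mu_j^2\le\delta$.

With $D_j$ as in Lemma 1, (9) shows that it is likely that

$$
Q(k)\le e^{(M_k-M_2)/2}\le\prod_{j=3}^ke^{(D_j+1)/2}\quad\text{for all }3\le k\le K.
$$

By (4), each of these independent factors has mean at most $\delta$. With Lemma 2, it is thus likely that $w_1+w_2\ge1-\delta$.

Let $Y_j=n^{-1/2}\sum_i\psi_j(X_i)$. On $\Theta_2$, the function $\kappa$ is convex and equals $|\theta|^2/2+O(|\theta|^3)$ near $0$. On the likely event $|Y_1|+|Y_2|\le\log n$, Laplace's method in dimensions one and two gives

$$
\log(w_2/w_1)=\tfrac12(Y_2^2-\log n)+O(1).
$$

The variable $Y_2$ has mean $\sqrt{\log n}+o(1)$ and variance $1+o(1)$. By the Berry–Esseen theorem, $|Y_2-\sqrt{\log n}|\le(\log n)^{-1/2}$ with probability at least $c/\sqrt{\log n}$. On the intersection of these events, both $w_1$ and $w_2$ exceed a positive constant. ∎

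### A.4 Proposition 2

*Proof.* In this proof $\mu_j=\sqrt n\theta_{0j}$, and $\lambda$ is the Poisson parameter. By conjugacy $w_k\propto e^{S_k}$, with independent steps

$$
D_j=S_j-S_{j-1}=\tfrac12\{c_j(\mu_j+\xi_j)^2-\lambda_j\},\qquad\lambda_j=\log(1+n\tau_j^2)+2\log(j/\lambda).
$$

Regard $j>0$ as a real variable. Then $\mu_j$ decreases, $c_j$ does not increase, and $\lambda_j$ increases because $q\le1$. So $m_j=\mathbb E_0D_j$ has a unique zero $k_*$. Put $\sigma=\mu_{k_*}$. Evaluating $m_j$ at the points where $\mu_j^2$ is a fixed multiple of $\log n$ gives

$$
\sigma^2\sim\Big(1+\frac{1-q}\gamma\Big)\log n,\qquad k_*=n^{1/(2\gamma)+o(1)},\qquad c_{2k_*}\to1 .
$$

Theorem 1 applies with any $\beta\in(1/2,\gamma-1/2)$, and it controls the pairs of indices that are far apart. It is therefore enough to prove that, for each fixed $d\ge1$,

$$
\sigma\,\mathbb E_0\sum_kw_kw_{k+d}\longrightarrow\varphi(0)\,d^{-3/2}. \tag{14}
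$$

*Localisation.* Let $R=\lceil k_*^{5/6}\rceil$ and $W=\{k:|k-k_*|\le2R\}$. By monotonicity, $|m_j|\ge|\mu_j^2-\sigma^2|/4$. For $|j-k_*|\ge R/2$, this gives $|m_j|\ge ck_*^{-1/6}(1+\mu_j^2)$. Also $\log\mathbb E_0e^{s(D_j-m_j)}\le Cs^2(1+\mu_j^2)$ for $|s|\le1/2$.

Take $s$ to be a small multiple of $k_*^{-1/6}$. For $k\notin W$, let $l$ be an integer nearest to $k_*\pm R$, on the same side as $k$. Then

$$
\mathbb E_0w_k\le\mathbb E_0e^{s(S_k-S_l)}\le\exp(-ck_*^{-1/3}|k-l|).
$$

Summing gives $\mathbb E_0w(W^c)\le\delta$.

For $k\in W$ and $u,v\ge1$, define

$$
u_k=\sum_{i=0}^{4R}e^{S_{k-i}-S_k},\qquad v_k=\sum_{i=0}^{4R}e^{S_{k+i}-S_k},\qquad g_k(u,v)=\sigma\,\mathbb E_0\frac{e^{D}}{(u+E+ve^{D})^2},
$$

where $D=S_{k+d}-S_k$ and $E=\sum_{0<i<d}e^{S_{k+i}-S_k}$. Define $v_{k+d}$ in the same way as $v_k$.

At $(u,v)=(u_k,v_{k+d})$, the fraction is $w_kw_{k+d}$ with the normalising sum restricted to $[k-4R,k+d+4R]$. This interval contains $W$. So the fractions sum to at most $1$ over $k\in W$, and each lies between $w_kw_{k+d}$ and $w_kw_{k+d}/w(W)^2$. By independence, the left side of (14) equals

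$$
\sum_{k\in W}\mathbb E_0\,g_k(u_k,v_{k+d})+o(1). \tag{15}
$$

*The limit of $g_k$.* Uniformly for $|j-k_*|\le7R$, we have $m_j\to0$, $c_j\to1$ and $\mu_j/\sigma\to1$. Discarding the events $\xi_j\le-\mu_j/2$, for $k<j\le k+d$, changes $uv\,g_k(u,v)$ by at most $C\sigma e^{-c\sigma^2}$.

On $\xi_j>-\mu_j/2$, the map $\xi_j\mapsto D_j/\sigma$ has derivative at least $1/3$, and $|D_j/\sigma|\le(1+|\xi_j|)^2$. The resulting subdensity $f_j$ of $D_j/\sigma$ is therefore at most $Ce^{-|y|/4}$. It converges locally uniformly to $\varphi$.

Use the variables $y_i=D_{k+i}/\sigma$ for $i<d$, and $x=D$. With $s_i=y_1+\dots+y_i$ and $s_0=0$, the retained part of $g_k(u,v)$ is

$$
\int\frac{e^x}{\big(u+\sum_{0<i<d}e^{\sigma s_i}+ve^x\big)^2}\ f_{k+d}\Big(\frac x\sigma-s_{d-1}\Big)\prod_{i<d}f_{k+i}(y_i)\,dy\,dx .
$$

Since $\int e^x(u+ve^x)^{-2}dx=1/(uv)$, we have $uv\,g_k(u,v)\le C$ for all $u,v\ge1$. By dominated convergence, only the region where $s_1,\dots,s_{d-1}$ are all negative contributes in the limit. A Gaussian bridge with $d$ steps stays negative with probability $1/d$, because exactly one of its cyclic shifts does. Hence

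$$
uv\,g_k(u,v)\longrightarrow\frac{\varphi(0)}{\sqrt d}\cdot\frac1d, \tag{16}
$$

uniformly over $k\in W$ and $u,v\in[1,2]$.

*Replacing $v_{k+d}$ by $v_k$.* Both variables are independent of $u_k$. Shifting the index by $d$ changes $c_j$ and $\lambda_j$ by $O(1/k_*)$, and $\mu_j$ by $O(\sigma/k_*)$.

The changes in $c_j$ and $\lambda_j$ alter $\log v$ by $O(Rk_*^{-1}\log^2n)=o(1)$, outside an event of probability $O(n^{-2})$. They alter $g_k$ by a factor $1+o(1)$, because $|\partial\log g_k/\partial\log v|\le2$.

The change in the vector of $4R$ means has norm $O(\sigma\sqrt R/k_*)\le\delta$. The corresponding likelihood ratio is $1+o(1)$ outside an event of probability $O(n^{-2})$ under both laws. As $g_k$ is bounded, we obtain, uniformly over $k\in W$,

$$
\mathbb E_0\,g_k(u_k,v_{k+d})=(1+o(1))\,\mathbb E_0\,g_k(u_k,v_k)+O(n^{-2}). \tag{17}
$$

*Conclusion.* Put $\bar w_k=(u_k+v_k-1)^{-1}$. Then $\bar w_k\ge w_k$ and $\sum_{k\in W}\bar w_k\le1$. Since $u+v-1\le uv$, we also have $g_k(u_k,v_k)\le C\bar w_k$.

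By Theorem 1, $w_{\hat k}\to1$ in probability. Therefore $\hat k\in W$ with probability tending to one, and in probability $u_{\hat k}\to1$, $v_{\hat k}\to1$ and $\sum_{k\in W,\,k\ne\hat k}\bar w_k\to0$. By (16), the bounded variable $\sum_{k\in W}g_k(u_k,v_k)$ converges in probability to $\varphi(0)d^{-3/2}$. Its expectation has the same limit, and (15) and (17) give (14). ∎
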